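# A Convergence Analysis of gTop-k S-SGD without the Contraction Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

The gTop-k scheme reduces the communication of synchronous SGD (S-SGD) on $P$ workers to $O(k\log P)$ by keeping only $k$ values at each node of an aggregation tree. Its known convergence guarantee assumes that the whole tree acts as a contraction, which is false in general. We remove this assumption. If the gradient noise is non-degenerate in every coordinate, the unmodified algorithm attains the mini-batch rate $O(1/\sqrt{BT})+O(1/T)$ on smooth non-convex objectives, where $B$ is the total batch size and $T$ is the number of iterations. This holds for every tree, every $k$, and heterogeneous data. Workers can always enforce the noise condition by adding a small perturbation.

The condition cannot simply be dropped. For every learning rate up to the inverse smoothness constant, we construct an objective, shared by all workers, on which the gradient norm stays bounded away from zero. The constant in our general $O(1/T)$ term is very large. We make it linear in the compression ratio for two workers, and for any number of workers after a change to the ranking rule.

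## 1 Introduction

Data-parallel S-SGD minimizes $f:\mathbb R^d\to\mathbb R$ through the update

$$v_{t+1}=v_t-\frac{\alpha_t}{P}\sum_{p=1}^P G_t^p,$$

where $G_t^p$ is a stochastic gradient computed by worker $p$ from $b$ samples. We write $B=Pb$. Top-k sparsification lets each worker send its $k$ entries of largest magnitude and keep the rest as a residual. Workers select different indices, so aggregation costs $O(kP)$. The gTop-k scheme [Shi *et al.*, 2019a] repeats the selection after every merge in a tree, which lowers the cost to $O(k\log P)$.

Let $c=d/k$ be the compression ratio. Shi *et al.* [2019b] analyzed this scheme under an assumption equivalent to

$$\mathbb E\Big\|\sum_p x^p-\mathrm{gTopK}_{p=1}^P(x^p)\Big\|^2\le\Big(1-\frac1c\Big)\Big\|\sum_p x^p\Big\|^2. \tag{1}$$

For an $L$-smooth objective with initial gap $\Delta$, per-sample second moments at most $M^2$, and $\alpha_t=\theta\sqrt{B/T}$, their main theorem bounds the average squared gradient norm by

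$$\frac{4\Delta/\theta+2\theta LM^2}{\sqrt{BT}}+\frac{4(c^3-c)\theta^2L^2M^2}{T}. \tag{2}$$

They supported (1) by measurements, but it is not a property of the operator. For $k=1$, $x^1=(11,-9)$ and $x^2=(-9,10)$, its two sides are $82$ and $5/2$. The bound (2) therefore does not tell us on which problems the algorithm converges.

This paper gives guarantees whose hypotheses concern only the objective and its stochastic gradients. Our contributions are as follows.

- We prove that unmodified gTop-k S-SGD has the mini-batch rate, with no assumption on the operator, whenever each gradient coordinate carries some noise (Theorem 1). With added perturbations, nothing needs to replace (1) (Corollary 2).
- We reduce the factor $c^3$ in (2) to $O(c)$ for two workers, and to $O(P^2c)$ for a modified ranking rule. These bounds need neither (1), nor bounded second moments, nor a lower bound on the noise (Theorem 2).
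- We prove that the other hypotheses of Shi *et al.* [2019b] do not imply convergence, even when all workers share the data (Theorem 3).

## 2 Related Work

Two lines of work on sparsification with residuals are relevant here.

In the first, a compressor is known to contract its input. Top-k with residuals was analyzed in [Stich *et al.*, 2018]. Stich and Karimireddy [2020] obtained the sharper rate $O(1/\sqrt{BT}+c/T)$ for a single contractive compressor, and their argument improves (2) whenever (1) holds. Distributed methods with per-worker compressors are studied in [Huang *et al.*, 2022; Fatkhullin *et al.*, 2023; Berg Thomsen *et al.*, 2026]. Sketched-SGD [Ivkin *et al.*, 2019] and ARC-Top-K [Chen *et al.*, 2025] contract the sum of the workers' vectors by using different, sketch-based protocols. The latter paper also points out that aggregated Top-k is not contractive.

In the second line, the quality of the aggregate is assumed. This approach was used by Alistarh *et al.* [2018], and later for gTop-k [Shi *et al.*, 2019b], Ok-Topk [Li and Hoefler, 2022], and bidirectional Top-k [Zou *et al.*, 2022].

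These analyses do not settle the convergence of gTop-k. First, per-worker contraction is unavailable, because a worker's entire message may be returned to its residual. Second, the assumptions of the second line concern the residuals that the algorithm itself generates. Third, Jiang and Agrawal [2018] assume that all coordinates are exchanged within a bounded time, which gTop-k does not enforce. On the negative side, the divergence example of Beznosikov *et al.* [2023] uses heterogeneous objectives and no residuals. Ours uses one objective and keeps every residual.

Our closest predecessor is [Shi *et al.*, 2019b]. We retain its auxiliary sequence, which comes from [Stich *et al.*, 2018; Alistarh *et al.*, 2018], but depart from it in two ways. 1) We bound how long an entry waits before being applied, thereby proving a probabilistic form of the condition of Jiang and Agrawal. 2) We control cancellation inside the tree by anti-concentration. The tool for this, Lemma 2, is a discrete form of the classical Tanaka argument; see [Gurel-Gurevich *et al.*, 2014] for related martingale estimates. Theorem 2 borrows from Stich and Karimireddy the idea of absorbing the summed residuals into the descent inequality.

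## 3 The Algorithm of gTop-k S-SGD

Fix a rooted tree whose leaves are the workers. Every node has *candidates*, each consisting of an index, a value, and a set of contributing workers.

- Leaf $p$ has $d$ candidates, the entries of its input $acc^p$. Each has contributor set $\{p\}$.
- An internal node collects the candidates selected by its children. It merges those with the same index by adding their values and uniting their contributor sets.
- Every node selects its $k$ candidates of largest magnitude, breaking ties in favor of the smaller index.

The root's selection is the output $\mathrm{gTopK}_{p=1}^P(acc^p)$. An *entry* is a pair $(p,i)$ of a worker and an index. It is *cleared* if the root selects index $i$ with $p$ among its contributors.

**Algorithm 1** gTop-k S-SGD [Shi *et al.*, 2019a; 2019b]

Start from $v_0=0$ and $\epsilon_0^p=0$. For $t=0,1,\dots$:

1. Set $acc_t^p=\epsilon_t^p+\alpha_tG_t^p$.
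2. Compute $g_t=\mathrm{gTopK}_{p=1}^P(acc_t^p)$.
3. Obtain $\epsilon_{t+1}^p$ from $acc_t^p$ by setting its cleared entries to zero.
4. Set $v_{t+1}=v_t-g_t/P$.

The balanced binary tree gives gTop-k. The tree of depth one gives the update of Ok-Topk with exact selection.

Put $\epsilon_t=\frac1P\sum_p\epsilon_t^p$ and $x_t=v_t-\epsilon_t$. Every entry is either applied or retained, so

$$x_{t+1}=x_t-\frac{\alpha_t}{P}\sum_pG_t^p. \tag{3}$$

The *age* of an entry at iteration $t$ is $t-t'$, where $t'<t$ is its last earlier clearing, and $t'=-1$ if there is none. Thus the age counts the gradient terms summed in $acc_t^{p,(i)}$.

## 4 Convergence Analysis

### 4.1 Notations and Assumptions

Let $\mathcal F_t$ be the history before the gradients of iteration $t$ are drawn. Norms are Euclidean unless marked otherwise.

**Assumption 1.** *We have $f=\frac1P\sum_pf_p$, each $f_p$ is $L$-smooth, and $\Delta=f(v_0)-\inf f<\infty$. Given $\mathcal F_t$, the vectors $G_t^p$ are independent, with means $\nabla f_p(v_t)$ and variances at most $\sigma^2/b$.*

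**Assumption 2.** *For all $t$ and $p$, $\mathbb E[\|G_t^p\|^2\mid\mathcal F_t]\le M^2$.*

With independent samples, the setting of [Shi *et al.*, 2019b] satisfies both assumptions with $f_p=f$ and $\sigma\le M$. The next assumption replaces (1).

**Assumption 3.** *There is $s>0$ such that, for all $t$, $p$ and $i$,*
$$\mathbb E\big[\,|G_t^{p,(i)}-\partial_if_p(v_t)|\;\big|\;\mathcal F_t\big]\ge s.$$

The noise may be discrete, asymmetric, state dependent, and correlated across coordinates. Write $\kappa=M/s$. Summing the coordinate variances gives $d\le\kappa^2$.

Along each root-to-leaf path, add up the numbers of leaves in the subtrees rooted at its nodes. Let $J$ be the largest such sum. A complete binary tree has $J=2P-1$. Define

$$q=\lceil10\cdot2^PJ\kappa^2\rceil,\quad w_0=q,\quad w_{j+1}=(q^3w_j)^6,\quad W=(q+1)w_J,\quad K=20W^2. \tag{4}$$

Each $w_j$ is a power of $q$, and $W\le q^{5\cdot6^J}$. We allow constant or slowly decreasing learning rates:

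$$0<\alpha_0\le\frac1{KL},\qquad\Big(1-\frac1K\Big)\alpha_t\le\alpha_{t+1}\le\alpha_t. \tag{5}$$

The proof has three steps. 1) Old entries have accumulated so much noise that their sums are rarely small. 2) When no such sum is small, an old entry anywhere in the tree forces the root to clear a fairly old entry. 3) Such clearings are rare, because clearing resets the age.

### 4.2 Main Results

The first lemma is the standard descent estimate for the auxiliary sequence.

**Lemma 1.** *Under Assumption 1, if $\alpha_t\le1/(2L)$ for all $t$, then*
$$\sum_{t<T}\alpha_t\mathbb E\|\nabla f(v_t)\|^2\le2\Delta+\frac{L\sigma^2}{B}\sum_{t<T}\alpha_t^2+2L^2\sum_{t<T}\alpha_t\mathbb E\|\epsilon_t\|^2.$$

*Proof.* By (3) and smoothness,
$$\mathbb E[f(x_{t+1})\mid\mathcal F_t]\le f(x_t)-\alpha_t\langle\nabla f(x_t),\nabla f(v_t)\rangle+\frac{L\alpha_t^2}{2}\Big(\|\nabla f(v_t)\|^2+\frac{\sigma^2}{B}\Big).$$
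By Young's inequality, the inner product is at least $\frac34\|\nabla f(v_t)\|^2-L^2\|\epsilon_t\|^2$. Use $L\alpha_t\le1/2$, take expectations, and sum over $t$. □

**Lemma 2.** *Let $Z_n=z+n\mu+\sum_{r=1}^n\xi_r$, where $z$ and $\mu$ are constants. Suppose that, given the past, each $\xi_r$ has mean zero, second moment at most $\nu^2$, and first absolute moment at least $s'>0$. If $R\ge\nu^2/s'$, then for every integer $w\ge1$,*
$$\frac1w\sum_{n=1}^w\Pr(|Z_n|\le R)\le162\,(R/s')^2w^{-1/3}.$$

*Proof.* Note that $s'\le\nu\le R$. By symmetry assume $\mu\ge0$. Let $\phi$ have derivative $\phi'(y)=\min\{\max\{y+2R,0\},4R\}$. Then $\phi$ is convex, nondecreasing and $4R$-Lipschitz. For $|y|\le R$,
$$\phi(y+\xi)\ge\phi(y)+\phi'(y)\xi+\tfrac12\min\{|\xi|,R\}^2.$$
Since $\min\{|\xi|,R\}\ge|\xi|-\xi^2/(4R)$, the conditional mean of $\min\{|\xi_r|,R\}$ is at least $s'/2$. Adding $\mu$ cannot decrease $\phi$, so
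$$\mathbb E\phi(Z_{n+1})-\mathbb E\phi(Z_n)\ge\frac{s'^2}{8}\Pr(|Z_n|\le R).$$

The indices $1\le n\le w$ with $|z+n\mu|\le R+Rw^{2/3}$ form an interval $[n_1,n_2]$, possibly empty. If it is nonempty, then
$$\mathbb E|Z_{n_2}-Z_{n_1}|\le2R+2Rw^{2/3}+\nu\sqrt w\le5Rw^{2/3}.$$
Telescoping shows that these indices contribute at most $160(R/s')^2w^{2/3}+1$ to the sum. By Chebyshev's inequality, each other index contributes at most $\nu^2w/(Rw^{2/3})^2\le w^{-1/3}$. □

The next lemma is deterministic, and it is the step that uses the tree.

**Lemma 3.** *Let $0<\Theta_0\le\dots\le\Theta_{J-1}$. Suppose that at iteration $t$ the following hold for all $0\le j<J$ and all indices $i$.*

*(a) Every entry cleared at $t$ has age at most $w_0$.*

*(b) The entries with index $i$ and age at most $w_j$ have total magnitude at most $\Theta_j$.*

*(c) If $U$ is a nonempty set of workers whose entries with index $i$ all have age above $w_{j+1}$, then $|\sum_{p\in U}acc_t^{p,(i)}|>2\Theta_j$.*

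*Then every entry has age at most $w_J$.*

*Proof.* Consider a node with $n$ leaves in its subtree, and let $j+n\le J$. We claim that if all entries contributing to its first-ranked candidate have age at most $w_j$, then all entries contributing to any of its candidates have age at most $w_{j+n}$.

By (b), every candidate of this node has magnitude at most $\Theta_j$. Suppose one of them contains an entry older than $w_{j+n}$. It has at most $n-1$ other entries. Hence one of the $n$ intervals $(w_\ell,w_{\ell+1}]$, $j\le\ell<j+n$, contains none of its ages. Split the candidate at this gap. By (c) the older part has magnitude above $2\Theta_\ell$, and by (b) the younger part has magnitude at most $\Theta_\ell$. The candidate then has magnitude above $\Theta_\ell\ge\Theta_j$, a contradiction.

By (a), the claim applies at the root with $j=0$. Each child selects its own first-ranked candidate, whose entries therefore contribute to a candidate of the parent. So we can apply the claim repeatedly down any path, and the index never exceeds $J$. At a leaf, all $d$ entries are candidates. □

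**Lemma 4.** *Under Assumptions 1–3 and (5), for every $t_0$,*
$$\Pr\big(\text{every entry is cleared during }[t_0,t_0+W)\mid\mathcal F_{t_0}\big)\ge\tfrac12.$$

*Proof.* Condition on $\mathcal F_{t_0}$ and call $[t_0,t_0+W)$ the window. Put $\bar\alpha=\alpha_{t_0}$ and $\beta_r=\alpha_r/\bar\alpha$. By (5), $\beta_r\in[1/2,1]$ in the window. Choose $t$ uniformly among the last $qw_J$ iterations of the window, independently of the run. Set
$$\Theta_j=10JPw_jM\bar\alpha.$$
We show that (a)–(c) hold at $t$ outside five events, each of probability at most $1/10$. This suffices: Lemma 3 then bounds all ages by $w_J$, and $t-w_J\ge t_0$.

*Condition (a).* In $w_0$ consecutive iterations, a given entry is cleared at most once with age above $w_0$. So (a) fails with probability at most $Pd/q\le1/10$.

*Condition (b).* For every $i$, the total magnitude in (b) is at most $\bar\alpha\sum_p\sum_{r=t-w_j+1}^t\|G_r^p\|$. This quantity has mean at most $\bar\alpha Pw_jM$. Markov's inequality and a union bound over $j$ give failure probability at most $1/10$.

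*The drift is nearly constant.* Let
$$\Gamma=\frac1P\sum_p\sum_{r=t_0}^{t_0+W-1}\|G_r^p\|,\qquad\text{so that}\quad\mathbb E\Gamma\le WM.$$
The event $L\bar\alpha\Gamma>M/(2w_J)$ has probability at most $2Ww_J/K\le1/10$.

Divide the range of $t$ into $q$ blocks of length $w_J$. Call a block *clean* if it contains no entry's first clearing of the window. At most $Pd$ blocks are not clean, and $t$ lies in one of them with probability at most $Pd/q\le1/10$.

Exclude these two events. In a clean block, the model receives only gradient terms drawn within the window, each at most once. Thus $\|v_r-v_{r'}\|\le\bar\alpha\Gamma$ for $r,r'$ in the block of $t$, however large the residuals were at $t_0$. Since $\|\nabla f_p(v_r)\|\le M$, we get

$$\|\beta_r\nabla f_p(v_r)-\beta_{r'}\nabla f_p(v_{r'})\|\le L\bar\alpha\Gamma+\frac{Mw_J}{K}\le\frac M{w_J}. \tag{6}$$

*Condition (c).* Fix $j$, $i$ and $U$. Divide every block into sub-blocks of length $w_{j+1}$. For a sub-block starting at $t'$, define, without any restriction to the events above,
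$$Z_n=\sum_{p\in U}\Big[\frac{\epsilon_{t'}^{p,(i)}}{\bar\alpha}+n\beta_{t'}\partial_if_p(v_{t'})+\sum_{r=t'}^{t'+n-1}\beta_r\big(G_r^{p,(i)}-\partial_if_p(v_r)\big)\Big].$$
Adding an independent centered variable cannot decrease a first absolute moment, by Jensen's inequality. Hence, given $\mathcal F_{t'}$, Lemma 2 applies with
$$\nu^2=PM^2,\qquad s'=s/2,\qquad R=3\Theta_j/\bar\alpha.$$
Here $R\ge\nu^2/s'$ because $w_j\ge\kappa$. Also $R/s'=60JP\kappa w_j\le3qw_j$.

Suppose $t$ lies in this sub-block, (6) holds, and (c) fails for $(j,i,U)$. The entries concerned are older than $w_{j+1}$, so none was cleared in $[t',t)$. By (6), their sum divided by $\bar\alpha$ differs from $Z_{t-t'+1}$ by at most $PM\le\Theta_j/\bar\alpha$. Therefore $|Z_{t-t'+1}|\le R$.

By Lemma 2, this last event has probability at most
$$162(3qw_j)^2w_{j+1}^{-1/3}=1458/q^4.$$
There are at most $Jd2^P\le q/10$ triples $(j,i,U)$, and $q\ge20$. Their total probability is below $1/10$. □

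**Lemma 5.** *Under Assumptions 1–3 and (5), $\mathbb E\|\epsilon_t\|^2\le K\alpha_t^2M^2$ for all $t$.*

*Proof.* For $r<t$, let $E_r$ be the event that some entry is not cleared in iterations $r+1,\dots,t-1$. Outside $E_r$, no part of $G_r^p$ remains in $\epsilon_t^p$. Thus
$$\|\epsilon_t^p\|\le\sum_{r<t}\alpha_r\|G_r^p\|\mathbf 1_{E_r}.$$
Let $n=\lfloor(t-r-1)/W\rfloor$. Applying Lemma 4 to $n$ consecutive windows gives $\Pr(E_r\mid\mathcal F_{r+1})\le2^{-n}$. The vector $G_r^p$ is $\mathcal F_{r+1}$-measurable, and (5) gives $\alpha_r\le1.01^{n+1}\alpha_t$. By Minkowski's inequality,
$$(\mathbb E\|\epsilon_t^p\|^2)^{1/2}\le\alpha_tMW\sum_{n\ge0}1.01^{n+1}2^{-n/2}\le4\alpha_tMW.$$
Averaging over $p$ completes the proof. □

**Theorem 1.** *Suppose Assumptions 1–3 hold and the learning rates satisfy (5). For every aggregation tree, every $1\le k\le d$ and every $T\ge1$, Algorithm 1 satisfies*

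$$\frac{\sum_{t<T}\alpha_t\mathbb E\|\nabla f(v_t)\|^2}{\sum_{t<T}\alpha_t}\le\frac{2\Delta+\frac{L\sigma^2}{B}\sum_{t<T}\alpha_t^2+2KL^2M^2\sum_{t<T}\alpha_t^3}{\sum_{t<T}\alpha_t}. \tag{7}$$

*Proof.* Insert Lemma 5 into Lemma 1. □

**Corollary 1.** *Under Assumptions 1–3, let $\alpha_t=\theta\sqrt{B/T}$ and $T\ge B(\theta KL)^2$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(v_t)\|^2\le\frac{2\Delta/\theta+\theta L\sigma^2}{\sqrt{BT}}+\frac{2KB\theta^2L^2M^2}{T}. \tag{8}$$

*Proof.* This learning rate satisfies (5), so (7) applies. □

**Corollary 2.** *Suppose only Assumptions 1 and 2 hold, with $\sigma>0$. Let each worker add to each gradient coordinate an independent uniform sign times $s=\sigma/\sqrt{bd}$. Then Theorem 1 and Corollary 1 hold with $\sigma^2$ replaced by $2\sigma^2$ and $M^2$ replaced by $M^2+\sigma^2/b$, including in (4).*

*Proof.* The perturbation is centered and has variance $\sigma^2/b$. For a centered variable $\xi$, Jensen's inequality gives $\mathbb E|\xi\pm s|\ge s$. Hence Assumption 3 holds. □

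We next give two settings with small constants. In the second, each node uses the *score rule*: it ranks a candidate with index $i$ and contributor set $U$ by
$$\sum_{p\in U}(acc^{p,(i)})^2.$$
Values and residuals are handled as before. Scores add at each merge, so a message grows from $2k$ to $3k$ numbers.

**Lemma 6.** *Let $Q_t$ be the sum of the squares of the entries cleared at iteration $t$. Then $Q_t/P\ge\rho\|\epsilon_{t+1}\|^2$ in the following cases:*

*(i) Algorithm 1 with $P=2$, where $\rho=1/(9c)$;*

*(ii) the score rule on any tree, where $\rho=1/(Pc)$.*

*Proof.* (i) Let $I_1,I_2$ be the index sets selected by the two workers. Let $h$ be the larger of their $k$-th largest magnitudes, say that of worker 1. We have $\|g_t\|^2\le2Q_t$, and we claim that $kh^2\le2Q_t$.

If the root rejects an index in $I_1\setminus I_2$, all its $k$ outputs have magnitude at least $h$, and the claim follows. Otherwise, since $|I_1\setminus I_2|=|I_2\setminus I_1|$, at least $k/2$ output indices lie in $I_1$. Each of these clears an entry of magnitude at least $h$, which again gives the claim.

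The vector $2\epsilon_{t+1}$ is the sum of the two locally unselected parts and the root's rejected candidates. Each local part has norm at most $\sqrt d\,h\le\sqrt{2cQ_t}$. At most $k$ candidates are rejected, so their norm is at most $\|g_t\|$. Thus $2\|\epsilon_{t+1}\|\le3\sqrt{2cQ_t}$.

(ii) The total selected score cannot decrease from a child to its parent. At leaf $p$ it is at least $\|acc_t^p\|^2/c$, and at the root it equals $Q_t$. Finally, $\|\epsilon_{t+1}\|\le\max_p\|acc_t^p\|$. □

**Theorem 2.** *Suppose Assumption 1 holds with $f_p=f$. In either case of Lemma 6, every constant learning rate $\alpha\le\rho/(5L)$ gives*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(v_t)\|^2\le\frac{4\Delta}{\alpha T}+\frac{2\alpha L\sigma^2}{B}+\frac{8\alpha^2L^2\sigma^2}{\rho b}. \tag{9}$$

*Proof.* Let $V_t=\frac1P\sum_p\mathbb E\|\epsilon_t^p\|^2$ and $D_t=\mathbb E\|\nabla f(v_t)\|^2$. All workers have the same mean gradient, so Lemma 6 gives
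$$V_{t+1}\le V_t+2\alpha\,\mathbb E\langle\epsilon_t,\nabla f(v_t)\rangle+\alpha^2D_t+\frac{\alpha^2\sigma^2}{b}-\rho\,\mathbb E\|\epsilon_{t+1}\|^2.$$
The inner-product term is at most $\frac\rho2\mathbb E\|\epsilon_t\|^2+\frac{2\alpha^2}{\rho}D_t$. Sum over $t$, using zero initial residuals and $\rho\le1$, to obtain
$$\sum_{t<T}\mathbb E\|\epsilon_t\|^2\le\frac{6\alpha^2}{\rho^2}\sum_{t<T}D_t+\frac{2\alpha^2\sigma^2T}{\rho b}.$$
Insert this into Lemma 1. Since $12\alpha^2L^2/\rho^2\le1/2$, the term in $\sum_tD_t$ can be absorbed on the left. □

### 4.3 Discussion

Corollary 1 gives linear speedup in the leading term without (1). That term is at most half of the one in (2), and it involves the variance in place of the second moment. The added noise of Corollary 2 still leaves it no larger than in (2). Both corollaries also cover heterogeneous data and the Ok-Topk update.

The price is the constant $K$. For a fixed tree it is polynomial in $M/s$, but its degree is exponential in $J$. Theorem 1 therefore establishes the asymptotic rate. It does not predict practical iteration counts, and its second term does not improve on (2) when (1) happens to hold.

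Theorem 2 does improve that term. With $\alpha=\theta\sqrt{B/T}\le\rho/(5L)$, the right side of (9) is
$$\frac{4\Delta/\theta+2\theta L\sigma^2}{\sqrt{BT}}+\frac{8P}{\rho}\cdot\frac{\theta^2L^2\sigma^2}{T}.$$
The factor $4(c^3-c)$ becomes $144c$ for two workers and $8P^2c$ under the score rule. For two workers the last term of (9) is at most a constant times the second. Tuning $\alpha$ then gives $O(\sqrt{L\Delta\sigma^2/(BT)}+cL\Delta/T)$. This is the rate that Stich and Karimireddy [2020] obtain for a contractive compressor, although here the operator is not contractive.

## 5 Non-Convergence under Degenerate Noise

### 5.1 Statement and Settings

**Theorem 3.** *There are absolute constants $C,\gamma>0$ with the following property. Take $P=64$, the complete binary tree, $d=20$ and $k=b=1$. For all $L,M>0$ and every constant learning rate $0<\alpha\le1/L$, there is an instance satisfying Assumptions 1 and 2, with $f_p=f$, $\sigma=M$ and $|f|\le M^2/L$, on which Algorithm 1 satisfies*
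$$\|\nabla f(v_t)\|\ge\gamma M\qquad\text{for all }t\ge\frac{C}{\alpha L}\log\frac{2}{\alpha L}$$
*with probability at least $0.99$. If the workers must also have identical noise distributions, the same holds with probability at least $128^{-64}$.*

For $\alpha=\theta\sqrt{B/T}$, the threshold on $t$ is $O(\sqrt T\log T)$. The instance depends on $\alpha$, but $L$, $M$, $P$, $d$, $k$ and the bound on $\Delta$ do not. So without (1) or a substitute, no bound in these parameters can tend to zero with $T$.

The construction uses opposite residuals that cancel inside the tree. They defeat smaller messages and then vanish before reaching the root, so nothing in their subtree is cleared. We use one such pair to build a larger pair, and repeat. We first prescribe the increments $\alpha G_t^p$, equal for all workers, and then realize them by an objective function.

Let $N$ be an integer above a sufficiently large absolute constant. Define $u$, $\lambda>1$, $\omega$ and $\tau$ by
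$$u=1+\frac1{4N},\qquad\lambda+\frac1\lambda=3u,\qquad\omega=\frac{u(3-\lambda)}{\lambda^2-1},\qquad\tau=\frac u{1+\lambda}.$$
For large $N$ we have $\lambda\approx2.618$, $\omega\approx0.065$ and $\tau\approx0.276$. Fix an initial scale $a_0>0$ and put $\delta=a_0/(10N)$.

**Workers.** The 32 workers in the right half are *free*. They always have a common residual $r$, initially zero. The left half has two subtrees of 16 workers. Each consists of an $X$-block and a $Y$-block, which are subtrees with workers numbered $1,\dots,8$.

**Coordinates.** Index 1 is the *tag*, and index 20 is used only in the first iteration. The remaining indices are two coordinates $S,S'$ and two groups $H,H'$ of eight coordinates. The coordinates $H_1,\dots,H_8$ are in increasing order, and likewise for $H'$.

**States.** In a *state of scale $a$*, we have $r^{(S)}=0$, and the left half has the following residuals in units of $a$.

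| | tag | $S$ | $S'$ | $H$ | $H'$ |
|---|---|---|---|---|---|
| $X$ | $\tau$ | $\pm1$ | $0$ | $0$ | level $\lambda\omega$ |
| $Y$ | $0$ | $0$ | $\pm1/\lambda$ | level $\omega$ | $0$ |

A sign $\pm$ is constant within a block and opposite in the two blocks. Call $Y^+$ the block that is positive in $S'$, and call the other $Y^-$.

"Level $\ell$" means that worker $j$ holds $\ell a-\delta\pi_{ji}$ in the $i$-th coordinate of the group, where
$$\pi_{11}=3,\qquad\pi_{jj}=1\ \ (j\ge2),\qquad\pi_{ji}=5\ \ (i\ne j).$$
When the level dominates their other entries, the eight workers thus select eight different coordinates.

### 5.2 Growth of the Residuals

A *move* spreads a given increment equally over $N$ iterations. A *generation* at scale $a$ consists of the 17 moves below, again in units of $a$. An increment on $H$ applies to all eight coordinates. The last two columns are claims that Lemma 7 verifies.

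| Move | Increment per move | Cleared at its end | Values in $Y$ afterwards |
|---|---|---|---|
| 1–5 | $H:+u$ | $X$ in $H$ | level $5u+\omega$ |
| 6 | $S':+u$, $H:+(u-\omega)$ | $X$ in $S'$ | level $6u$ |
| 7–10 | $S':+u$ | $X$ in $S'$ | $S'=5u\pm1/\lambda$ |
| 11 | $S':+(u-1/\lambda)$ | $Y^+$ in $S'$ | $S'=0$ in $Y^+$, $2\lambda$ in $Y^-$ |
| 12 | tag: $+(u-\tau)$ | $X$ in tag | tag $=\lambda\tau$ |
| 13 | $S':-(2u-1/\lambda)$ | $X$ in $S'$ | $S'=u\mp\lambda$ |
| 14 | $S':-u$ | $X$ in $S'$ | $S'=\mp\lambda$ |
| 15 | $H:-(2u-\omega)$ | $X$ in $H$ | level $4u+\omega$ |
| 16 | $H:-u$ | $X$ in $H$ | level $3u+\omega$ |
| 17 | $H:-\lambda u$ | $X$ in $H$ | level $\lambda^2\omega$ |

Clearing $H$ takes eight iterations. Each move that clears $H$ is therefore followed by seven *extra iterations*. The first adds $3\delta$ to $H_1$, the second subtracts it, and the other five have zero increment.

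The run starts in a state of scale $a_0$ and performs $m$ generations. It then stays at its final scale and performs only tag moves, first one with increment $u-\tau$ and then infinitely many with increment $u$.

**Lemma 7.** *Each generation turns a state of scale $a$ into one of scale $\lambda a$, with the names $X,Y$ and $S,S'$ and $H,H'$ exchanged. Throughout the run, $\|r\|=O(a/N)$. In the last iteration of each move and in each extra iteration, the left half sends a message that is applied, has magnitude at least $16a$, and has the sign of the move's increment. In all other iterations its message is zero and is rejected.*

*Proof.* We first follow the left half, supposing that its message is applied exactly when it is nonzero. We then verify this supposition. Together the two parts form an induction on time.

*The $X$-blocks in moves 1–16.* Before the last iteration of a move, all their entries outside $S$ have magnitude below 1. This uses $u-\omega<1$, $u-1/\lambda<1$, and the fact that every increment exceeds $1/2$ in magnitude. So they send opposite values $\pm8$ in $S$. In each move except 11, the entries listed as cleared reach magnitude $u$ in the last iteration. Both blocks then send magnitude $8u$, with equal index and sign.

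*The $Y$-blocks in moves 1–16.* While the level is at most $1/2$, their messages have magnitude at most 4 and are not in $S$. Afterwards, the table shows that worker $j$ selects $H_j$, with one exception. In the last iteration of move 11, the $S'$-entries of $Y^+$ reach $6u$ and overtake its entries in $H$. This does not happen earlier, because $3\delta<(u-1/\lambda)a/N$. Then $Y^+$ sends $48u$ and wins, while $Y^-$ retains $6u-2/\lambda=2\lambda$.

Apart from this exception, a $Y$-block sends a single entry of magnitude at most $6u<8$. Its index is $H_2$, except in a first extra iteration, when it is $H_1$.

When the $X$-blocks clear $H$, they send $H_1$ in the last iteration of the move and $H_2,\dots,H_8$ in the extra iterations. Thus an $X$-block and its neighboring $Y$-block never send the same index. The $Y$-message is discarded, and exactly the listed entries are cleared. In all remaining iterations, the two $X$-messages cancel in $S$.

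*Move 17.* Let $D$ be the decrease of the level so far. While $D<1$, the $X$-blocks send $\pm8$ in $S$. The $Y$-blocks differ only in the sign of $S'$. They therefore send either a single $H$-entry of magnitude below 8 or opposite values in $S'$. In both cases the winners of the two 16-worker subtrees cancel.

Once $D\ge1/2$, the level is below $\lambda$, and the $Y$-blocks send $\mp8\lambda$ in $S'$. These messages beat the $X$-blocks before the last iteration, since $\lambda u(1-1/N)<\lambda$. From the last iteration on, the $X$-blocks win with magnitude $8\lambda u$ and clear $H_1,\dots,H_8$. The final level is $3u+\omega-\lambda u=\lambda^2\omega$.

Dividing all values by $\lambda$ and exchanging names recovers the state table.

*The final tag moves.* Before the last iteration of such a move, every entry of $Y$ has magnitude below 1. The $X$-messages win and cancel. In the last iteration all 32 workers select the tag, because $u-\tau>1/\lambda$, and all are cleared.

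*The free workers.* Each iteration adds $O(a/N)$ to $\|r\|_1$. At least one of every nine consecutive iterations clears the largest entry, which multiplies the $\ell_1$-norm by at most $19/20$. The scale never decreases, so $\|r\|_1=O(a/N)$. For large $N$, every nonzero left message is therefore applied.

A zero left message has index $S$, or possibly $S'$ during move 17. It is rejected provided that the free workers hold zero at that index. Indeed, they then either send a nonzero value elsewhere or win the tie with index 1. We have $r^{(S)}=0$, because $S$ receives no increment. It remains to show that $r^{(S')}=0$ after move 14. This also supplies the condition on $r$ in the next state.

During move 14, only $S'$ receives increments. At most 19 of its first $N-1$ iterations clear a nonzero free entry outside $S'$. Each of the other iterations ends with $r^{(S')}=0$, and for large $N$ two of these are consecutive. The second of the two selects $S'$ and leaves $r$ unchanged. The free workers hence select $S'$ for the rest of the move. In its last iteration, their message merges with the left message and is cleared. □

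### 5.3 The Objective Function

*Proof of Theorem 3.* Start the run of Lemma 7 at $t=1$ from $v_1=-2a_0e_{20}$. All constants in $O(\cdot)$ below are absolute.

*An idealized path.* Let $h_t$ be the prescribed increment with the terms $\pm3\delta$ omitted. Let $o_t\in\mathbb R^d$ be the left half's message. Define
$$z_1=v_1,\qquad z_{t+1}=z_t-h_t/2-o_t/64.$$
The free workers have applied all their increments except $r$, so $\|v_t-z_t\|=O(a/N)$.

Call each move and each extra iteration a *piece*. The points $z_t$ of a piece span a segment $I$, possibly a single point. Its length is $O(a_I)$, where $a_I$ is the scale of the piece. By Lemma 7, the step that leaves the piece changes one coordinate by at least $a_I/4$.

*The segments are separated.* We claim that

$$\operatorname{dist}(I,I')\ge a_{I'}/11\quad\text{whenever $I$ precedes $I'$}. \tag{10}$$

The tag coordinate of $z_t$ is monotone throughout. Every coordinate is monotone from the start of one tag move to the end of the next. To see this, note that moves 13–17 use only negative increments on $S'$ and $H$. The following moves 1–11 use only positive increments on the coordinates previously named $S$ and $H'$. Every coordinate is also monotone up to the end of the first tag move.

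If no tag move lies strictly between $I$ and $I'$, the step entering $I'$ therefore separates them. Otherwise, the step leaving the last such tag move separates them in the tag coordinate. In both cases that step belongs to a piece of scale at least $a_{I'}/\lambda$. Since $4\lambda<11$, (10) follows.

*The function.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. Let $z_I\in I$, and let $h_I$ be the actual increment per iteration of the piece. Thus $\|h_I\|=O(a_I/N)$. Define
$$f(v)=\sum_I\psi\Big(\frac{900\operatorname{dist}(v,I)^2}{a_I^2}\Big)\,\frac{\langle h_I,v-z_I\rangle}{\alpha}.$$
The term for $I$ is supported within distance $a_I/30$ of $I$. By (10), these supports are disjoint and locally finite. The squared distance to a segment has a 2-Lipschitz gradient. Writing $a_*=\lambda^ma_0$ for the final scale, the product rule gives
$$|f|=O\Big(\frac{a_*^2}{N\alpha}\Big),\qquad\|\nabla f\|=O\Big(\frac{a_*}{N\alpha}\Big),\qquad\operatorname{Lip}(\nabla f)=O\Big(\frac1{N\alpha}\Big).$$
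For large $N$, each $v_t$ is at distance less than $a_I/60$ from its segment. Hence $\alpha\nabla f(v_t)=h_I$, and exact gradients reproduce the prescribed run.

*Parameters.* For a large absolute constant $C_1$, take
$$N=\lceil C_1/(\alpha L)\rceil,\qquad a_*=MN\alpha/C_1.$$
Then $f$ is $L$-smooth, $\|\nabla f\|\le M$, and $|f|\le M^2/L$. During the final tag moves, $\|\nabla f(v_t)\|\ge M/(2C_1)$.

Let $m\ge0$ be the least integer with $a_0=a_*\lambda^{-m}\le\alpha M/1000$. Then $m=O(\log(2/(\alpha L)))$, and the final tag moves begin after $O(mN)$ iterations.

*The first iteration.* All segments lie in the hyperplane $v^{(20)}=-2a_0$, and $v_1$ is the projection of the origin onto it. Together with (10), this places the origin outside every support. So $\nabla f(0)=0$.

Let $y^p$ be the residual of worker $p$ in the initial state, plus $2a_0e_{20}$. Then $\|y^p\|\le3a_0$. Away from the origin, use exact gradients. At the origin, put $\zeta=1/6400$ and draw independently
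$$\alpha G^p=\begin{cases}y^p&\text{with probability }1-\zeta,\\-\frac{1-\zeta}{\zeta}\,y^p&\text{with probability }\zeta.\end{cases}$$
These gradients are unbiased, with second moments at most $9a_0^2/(\zeta\alpha^2)\le M^2$.

With probability at least $1-64\zeta=0.99$, every worker $p$ draws $y^p$. All workers then select and clear index 20, which produces $v_1$ and the initial state. The rest of the run is deterministic.

For identical distributions, let every worker instead draw $\alpha G^p$ uniformly from the list $\pm y^1,\dots,\pm y^{64}$. The required draw then has probability at least $128^{-64}$. □

## 6 Conclusion

We showed that gTop-k S-SGD attains the mini-batch rate on every aggregation tree without a contraction assumption, provided that each gradient coordinate carries noise. This noise can be natural or added by the workers. Without it, cancelling residuals can grow geometrically and prevent convergence on a shared smooth objective. For two workers, or under the score rule, the noise condition is unnecessary on shared data, and the bound is linear in the compression ratio. We have not determined the best constant $K$ in Theorem 1, or the smallest number of workers for which convergence can fail.
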